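# Private Multiple Linear Computation: A Joint Upload–Download Bound and Matching Codes over Extension Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private multiple linear computation (PMLC), a user obtains $P$ linear combinations of $M$ files from $N$ replicated servers, of which $T$ may collude and $S$ may fail to answer. We ask how short the queries and the answers can be at the same time, and how this depends on $P$. For $P\le N-T-S$ and $M\to\infty$, we prove a joint bound on the two costs that holds for all one-round schemes, linear or not, over every finite field. The bound changes shape at $P=T+S$. Over fields with suitable subfields, explicit codes attain it at every corner and at a family of points in between, and are within a factor $1+\frac1{4P(P+1)}$ of it everywhere else.

## I. Introduction

A user who delegates a computation privately pays once to describe it and once to collect the result. In private linear computation, introduced in [2], [3], the first cost grows with the number of files and the second with their length. Most work on this problem, including its extension to several combinations [4], optimizes the download alone.

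Zhu, Li, Tang and Deng [1] studied PMLC with colluding and unresponsive servers and counted both costs. Put $K=N-T-S$. When $K$ divides $P$, their scheme makes each query $K$ times shorter than the coefficient matrix and each answer $K$ times shorter than the result. Otherwise, keeping the answers this short multiplies its upload by $(K/\gcd(K,P))^2$. Their paper proves no converse, so it does not say whether the conflict between the two costs is real.

Similar questions arise in secure matrix multiplication. Separate lower bounds on the download and on the upload appear in [5] and [7], and schemes that exchange one cost for the other appear in [6]–[9]. The trace repair method of Guruswami and Wootters [10] was used to shorten answers by Machado et al. [11], and related extension-field techniques occur in homomorphic secret sharing [12]. We know of no earlier converse for PMLC that couples the two costs.

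This paper gives such a converse for all $P\le K$, together with matching codes over suitable extension fields. The codes shorten queries by a factor $a$ and answers by a factor $b$, for integers $a,b\ge P$, using
$$a+b-P+T+S$$
servers. The main difficulty is to prove that this count has the right dependence on $P$ when queries, answers and decoders are arbitrary functions.

The construction combines packed secret sharing [13], sharing of an extension-field secret with short shares [14], trace decoding [10], [11], and the placement of desired symbols at poles [9]. The count $a+b-P$ has an algebraic precedent. Multiplication in a field extension of degree $\ell$ needs $2\ell-1$ base-field multiplications [15], and Auslander and Winograd [16] studied several products with a common factor. Our converse does not use these results. Its repeated choice of a nearly optimal refinement follows the general pattern of entropy-increment arguments [17].

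*Notation.* We write $[0:n)=\{0,\ldots,n-1\}$ and $x^+=\max\{x,0\}$. Logarithms have base $q$. The polynomials of degree less than $e$ with coefficients in $\mathcal V$ form the set $\mathcal V[z]_{<e}$. The symbols $H_{\mathbf W}$ and $I_{\mathbf W}$ denote entropy and mutual information over the files $\mathbf W$ alone, with all other variables held at given values.

## II. Problem Formulation

Fix $N$, $T\ge1$, $S\ge0$, $P\ge1$ and a field $\mathbb F_q$, and put
$$t=T+S,\qquad K=N-t\ge1 .$$
Every server stores a uniform matrix $\mathbf W\in\mathbb F_q^{M\times L}$, whose rows $\mathbf w^{(m)}$ are the files. The user holds a uniform matrix $\mathbf C=(c_{p,m})\in\mathbb F_q^{P\times M}$ and wants $\mathbf{CW}$.

The user sends a finite-valued query $Q_n$ to each server $n$, with $(\mathbf C,Q_{[0:N)})$ independent of $\mathbf W$. The answer $A_n$ is any deterministic function of $(Q_n,\mathbf W)$. There are two requirements.

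- **Correctness:** $H(\mathbf{CW}\mid A_{[0:N)\setminus\mathcal S},Q_{[0:N)},\mathbf C)=0$ whenever $|\mathcal S|\le S$.
- **Privacy:** $I(\mathbf C;Q_{\mathcal T})=0$ whenever $|\mathcal T|\le T$.

As in [1], the upload and download costs are
$$U=\sum_nH(Q_n),\qquad D=\max_{|\mathcal S|=S}\ \sum_{n\notin\mathcal S}H(A_n).$$

A pair of positive *gains* $(x,y)$ is *achievable* if some sequence of schemes with $M\to\infty$ satisfies
$$U\le(1+o(1))\frac{NPM}{x},\qquad D\le(1+o(1))\frac{(N-S)PL}{y}.$$
Thus an average query is $x$ times shorter than $\mathbf C$, and an average answer is $y$ times shorter than $\mathbf{CW}$. The length $L$ may depend on $M$ in any way.

## III. Main Results and Discussions

For $P\le K$, let $\mathcal R$ be the set of pairs $(x,y)\in(0,K]^2$ satisfying
$$
\begin{cases}
x+y\le K+P, & \text{if } P\le t,\\
Px+ty\le NP\ \text{ and }\ tx+Py\le NP, & \text{if } P\ge t.
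\end{cases}
$$
The two descriptions agree when $P=t$.

**Theorem 1.** *Let $P\le K$. Over every finite field, every achievable pair lies in $\mathcal R$.*

**Theorem 2.** *Let $P\le K$ and $q=q_0^\ell$, where $q_0>N$ is a prime power.*

1. *Suppose the integers $a,b\ge P$ divide $\ell$ and satisfy $N':=a+b-P+t\le N$. Then $(Na/N',Nb/N')$ is achievable.*
2. *Suppose each of $P,\ldots,K$ divides $\ell$. Then every pair in $\mathcal R$ is achievable after both coordinates are divided by $1+\frac1{4P(P+1)}$.*

Over the fields allowed by Theorem 2, these results have the following consequences.

- **Few combinations, $P\le t$.** The $K-P+1$ codes with $a+b=K+P$ use all servers and lie on the line $x+y=K+P$. Each is Pareto optimal among all schemes.
- **Many combinations, $t\le P\le K$.** The identity $PN'-Pa-tb=(P-t)(b-P)$ and its mirror image show that the $2(K-P)+1$ codes with $\min\{a,b\}=P$ are Pareto optimal. Except at the two ends, they leave some servers idle.
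- **Total communication.** Take $S=0$ and $L=M$. The least asymptotic value of $(U+D)/M$ is $2(P+T)$ if $P\ge T$. It is $4NP/(N-T+P)$ if $P\le T$ and $K+P$ is even.
- **Comparison with [1].** At $y=K$, the scheme of [1] has $x=\gcd(K,P)^2/K$, while the optimum is $x=P$.

One statement holds for every $P$ and every field.

**Proposition 1.** *If $(K,K)$ is achievable, then $K$ divides $P$.*

Conversely, the scheme of [1] achieves $(K,K)$ when $K\mid P$ and $q\ge N+K+T$. So the divisibility condition in that scheme reflects a real obstruction.

*Remark 1.* Three questions remain open. We do not close the gap of Theorem 2(2) between consecutive integer points. We do not claim that $\mathcal R$ is tight over fields without the required subfields, such as prime fields. We also do not determine the tradeoff for $P>K$.

## IV. A PMLC Scheme with Short Queries and Short Answers

This section proves Theorem 2, starting from a small case.

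### A. Illustrative Example

Let $N=7$, $T=2$, $S=1$, $P=2$ and $q=8^3$, and take $a=b=3$. Let $\beta$ and $\gamma$ be primitive elements of $\mathbb F_{512}$ and $\mathbb F_8$, respectively. Put $\mathcal V=\mathbb F_8+\mathbb F_8\beta$, and give the servers distinct points $\alpha_n\in\mathbb F_8$.

For each file $m$, the user draws a random $f_m\in\mathcal V[z]_{<5}$ with
$$f_m(\beta)=c_{0,m},\qquad f_m(\gamma\beta)=c_{1,m}.$$
Server $n$ receives $f_m(\alpha_n)\in\mathcal V$, which takes six bits instead of nine. It computes $h(\alpha_n)$, where $h=\sum_mf_m\mathbf w^{(m)}$, and divides by $(\alpha_n-\beta)(\alpha_n-\gamma\beta)$. For each resulting symbol $s$, it returns the traces of $s$ and $\beta s$ down to $\mathbb F_8$. These again take six bits.

We show below that any six answers determine the desired combinations $h(\beta)$ and $h(\gamma\beta)$. The costs are
$$(U,D)=(14M/3,\ 4L),$$
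and Theorem 1 shows that this pair is Pareto optimal as $M\to\infty$. On the same seven servers, the undominated pairs given by [1, Theorem 1] are $(5M,6L)$ and $(14M,3L)$.

### B. General Description of the Scheme

Let $\beta$ and $\gamma$ be primitive elements of $\mathbb F_q$ and $\mathbb F_{q_0}$, and put $\beta_p=\gamma^p\beta$ for $p\in[0:P)$. Choose distinct $\alpha_0,\ldots,\alpha_{N'-1}\in\mathbb F_{q_0}$ different from every $\beta_p$. This is possible because no $\beta_p$ lies in $\mathbb F_{q_0}$ if $\ell>1$, while $P=1$ if $\ell=1$.

For $e\in\{a,b\}$, let $\mathbb K_e\supseteq\mathbb F_{q_0}$ be the subfield with $[\mathbb F_q:\mathbb K_e]=e$. Define
$$\mathcal V_e=\operatorname{span}_{\mathbb K_e}\{1,\beta,\ldots,\beta^{P-1}\},\qquad |\mathcal V_e|=q^{P/e}.$$
The next lemma lets the same points $\beta_p$ serve both subfields.

**Lemma 1.** *For $e\in\{a,b\}$, the map $f\mapsto(f(\beta_p))_{p\in[0:P)}$ is a bijection from $\mathcal V_e[z]_{<e}$ to $\mathbb F_q^P$.*

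*Proof.* The map is $\mathbb K_e$-linear and both sides have $q^P$ elements, so it suffices to show that its kernel is zero. Suppose
$$f(z)=\sum_{i<e}\sum_{j<P}f_{i,j}\beta^jz^i,\qquad f_{i,j}\in\mathbb K_e,$$
vanishes at every $\beta_p$. For $i\in[0:e)$, put $\mathbf g_i=(\gamma^{pi})_{p\in[0:P)}$. The order of $\gamma$ is at least $N\ge e$, so any $P$ of these Vandermonde vectors are independent.

The vector polynomial $\mathbf G(z)=\sum_{i,j}f_{i,j}\mathbf g_iz^{i+j}$ has coefficients over $\mathbb K_e$ and vanishes at $\beta$. Hence $\mathbf G=\chi\,\mathbf r$, where $\chi$ is the minimal polynomial of $\beta$ over $\mathbb K_e$ and $\deg\mathbf r\le P-2$.

Fix $0\le k\le P-2$, and let $\mathbf r_k$ be the coefficient of $z^k$ in $\mathbf r$. Since $\chi(0)\ne0$, comparing coefficients upward from the constant term gives
$$\mathbf r_k\in\operatorname{span}\{\mathbf g_0,\ldots,\mathbf g_k\}.$$
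Since $\chi$ is monic of degree $e$, comparing downward from the leading term gives
$$\mathbf r_k\in\operatorname{span}\{\mathbf g_{k+e-P+1},\ldots,\mathbf g_{e-1}\}.$$
The two lists are disjoint because $e\ge P$, and together they contain $P$ vectors. Thus $\mathbf r=0$ and $\mathbf G=0$. Each coefficient of $\mathbf G$ involves at most $P$ of the $\mathbf g_i$, so every $f_{i,j}$ is zero. ∎

*Queries.* The user selects $N'$ servers and labels them by $[0:N')$, uniformly at random. The other servers receive empty queries and give empty answers. Independently for each $m$, the user draws $f_m$ uniformly from $\mathcal V_a[z]_{<a+T}$ subject to
$$f_m(\beta_p)=c_{p,m},\qquad p\in[0:P).$$
The server labelled $n$ receives its label and $(f_m(\alpha_n))_m\in\mathcal V_a^M$.

*Answers.* Put $h(z)=\sum_mf_m(z)\mathbf w^{(m)}$ and $\Pi(z)=\prod_p(z-\beta_p)$. Let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb K_b$, applied entrywise. Server $n$ returns
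$$\operatorname{Tr}\!\left(\frac{\beta^jh(\alpha_n)}{\Pi(\alpha_n)}\right),\qquad j\in[0:P).$$

*Decoding.* Let $\mathcal N$ be the labels of $N'-S$ responsive servers, and put $\Lambda(z)=\prod_{n\in\mathcal N}(z-\alpha_n)$. For every $g\in\mathcal V_b[z]_{<b}$,
$$\deg(gh)\le a+b+T-2=\deg(\Pi\Lambda)-2 .$$
The residues of $gh/(\Pi\Lambda)$ therefore sum to zero:
$$\sum_p\frac{g(\beta_p)\,h(\beta_p)}{\Pi'(\beta_p)\Lambda(\beta_p)}=-\sum_{n\in\mathcal N}\frac{g(\alpha_n)}{\Lambda'(\alpha_n)}\cdot\frac{h(\alpha_n)}{\Pi(\alpha_n)} .$$

Each factor $g(\alpha_n)/\Lambda'(\alpha_n)$ lies in $\mathcal V_b$, so the answers determine the trace of the right side. By Lemma 1, $g$ can take any value at one $\beta_p$ and vanish at the others. The trace form is nondegenerate, so the user recovers each $h(\beta_p)$, which is row $p$ of $\mathbf{CW}$.

### C. Performance Analysis

*Privacy.* For a set $\mathcal T$ of $T$ labels, consider the map
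$$f\mapsto\big((f(\beta_p))_p,\ (f(\alpha_n))_{n\in\mathcal T}\big)$$
from $\mathcal V_a[z]_{<a+T}$ to $\mathbb F_q^P\times\mathcal V_a^T$. A polynomial in its kernel is $\prod_{n\in\mathcal T}(z-\alpha_n)$ times a member of $\mathcal V_a[z]_{<a}$ that vanishes at all $\beta_p$. It is zero by Lemma 1, so the map is bijective by counting. Hence any $T$ shares are uniform for every value of $\mathbf C$.

*Costs.* Each server is selected with probability $N'/N$. Therefore
$$H(Q_n)\le\frac{N'}N\cdot\frac{PM}a+O(1),\qquad H(A_n)\le\frac{N'}N\cdot\frac{PL}b+O(1).$$
Letting $M,L\to\infty$ proves Theorem 2(1).

*Intermediate points.* Every Pareto point of $\mathcal R$ has the form $(Na/N',Nb/N')$ with real $a,b\in[P,K]$. Here $a+b=K+P$ if $P\le t$, and $\min\{a,b\}=P$ if $P\ge t$. The pair $(1/x,1/y)$ is then, up to symmetry,
$$\left(\frac1a,\frac1b\right)\qquad\text{or}\qquad\left(\frac{b+t}{NP},\ \frac1N+\frac{t}{Nb}\right).$$

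The user rounds $(a,b)$ at random to an adjacent integer point $(\tilde a,\tilde b)$ on the same line, preserving the mean, and announces the outcome. With $k=\lfloor b\rfloor\ge P$,
$$b\,\mathbb E\big[1/\tilde b\big]=\frac{b(2k+1-b)}{k(k+1)}\le1+\frac1{4P(P+1)},$$
and the same bound holds for $a$. This proves Theorem 2(2). ∎

*Remark 2.* The forced zeros of [1] can be added. Suppose $N=a+b-P+t+R$ and $N\mid M$, and use all $N$ servers. Raise the degree of each $f_m$ by $R$ and make it vanish at $R$ cyclically chosen points $\alpha_n$. Decoding and privacy are proved as before. The upload is $(N-R)PM/a$, the download is $(N-S)PL/b$, and each server reads a fraction $1-R/N$ of the files.

## V. The Converse

We first remove $t$ servers, together with the privacy and robustness requirements. We then reveal information about the queries in stages, starting with the information that explains the most answer entropy per query symbol. The number of desired combinations still unknown is nearly an integer at every stage, and this integrality produces the dependence on $P$.

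Throughout, $(x,y)$ is achievable and $\lambda,\mu>0$ are fixed.

### A. Reduction to $K$ Servers

**Lemma 2.** *There are numbers $u_n,d_n\ge0$, $n\in[0:K)$, such that $v_n=\lambda u_n+\mu d_n$ and $v=\max_nv_n$ satisfy*
$$\sum_{n<K}v_n+tv\le NP\left(\frac\lambda x+\frac\mu y\right).\tag{1}$$
*Moreover, for infinitely many $M$ there are a random variable $X=(\mathbf C,Q_{[0:K)})$ independent of $\mathbf W$, answers $A_n$ determined by $(Q_n,\mathbf W)$, and a fixed function $B$ of $\mathbf W$, with these properties:*

1. *$H(\mathbf C)\ge(P-o(1))M$.*
2. *$Q_n$ takes at most $q^{(u_n+o(1))M}$ values, and $H_{\mathbf W}(A_n)\le(d_n+o(1))L$ uniformly over them.*
3. *$H(B)=O(L)$, and for each value of $X$, the product $\mathbf{CW}$ is determined by $B$ and $A=A_{[0:K)}$.*

*Proof.* In the original scheme, attach to each realized query the loads
$$\hat u_n=\frac{\lceil-\log\Pr(Q_n)\rceil}{M},\qquad \hat d_n=\frac{\lceil M\,H_{\mathbf W}(A_n)/L\rceil}{M}.$$
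Averaging over $\mathcal S$ gives $\sum_nH(A_n)\le ND/(N-S)$. So the total $G=\sum_{n<N}(\lambda\hat u_n+\mu\hat d_n)$ has mean at most the right side of (1) plus $o(1)$.

Let $\Theta$ be the list of all loads. It is described by $2N$ nonnegative integers of mean $O(M)$, so $H(\Theta)=O(\log M)$. Order the servers by decreasing $\lambda\hat u_n+\mu\hat d_n$, breaking ties by index. Let $\mathcal T(\Theta)$ be the first $T$ servers and $\mathcal S(\Theta)$ the next $S$.

For each fixed $T$-set $\mathcal T$, privacy gives $I(\mathbf C;Q_{\mathcal T}\mid\Theta)\le H(\Theta)$. Hence $V=(\Theta,Q_{\mathcal T(\Theta)})$ satisfies
$$I(\mathbf C;V)\le\Big(1+\tbinom NT\Big)H(\Theta)=O(\log M).$$

By Markov's inequality, the values of $V$ that leave $\mathbf C$ with entropy below $PM-\sqrt M$ have total probability $O(M^{-1/2}\log M)$. The event $G\le(1+M^{-1/4})\mathbb EG$ has probability at least $M^{-1/4}/2$. For large $M$, some value of $V$ therefore has both $G$ this small and conditional entropy at least $PM-\sqrt M$.

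Condition on that value. Discard the servers in $\mathcal S(\Theta)$, let $B$ be the answers of $\mathcal T(\Theta)$, and renumber the remaining $K$ servers. Each surviving value of $Q_n$ originally had probability at least $q^{-M\hat u_n}$, which bounds the number of such values. Finally, pass to a subsequence on which the loads converge. Each removed server weighs at least as much as every remaining one, which gives (1). ∎

### B. Hints

We now work in the system of Lemma 2. All objects are sequences indexed by $M$, and every $o(1)$ term is uniform over the values of the random variables involved.

A *hint* consists of a finite-valued random variable $Z$, with $(X,Z)$ independent of $\mathbf W$, and a function $Y_z$ of $\mathbf W$ for each value $z$. We require that each $Y_z$ determine $B$ and that
$$\max_zH(Y_z)=o(ML).$$
A hint $(Z',Y')$ *refines* $(Z,Y)$ if $Z$ is a function of $Z'$ and each $Y'_{z'}$ determines the corresponding $Y_z$.

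A hint is *regular* if there are subspaces $\mathcal E_z\subseteq\mathbb F_q^M$ of dimension $o(M)$ such that, for all $z$ and all $\mathbf C$,
$$H_{\mathbf W}(\mathbf{CW}\mid Y_z)/L=\operatorname{rank}(\mathbf C\bmod\mathcal E_z)+o(1).$$
The rank here is that of the rows of $\mathbf C$ in $\mathbb F_q^M/\mathcal E_z$.

**Lemma 3.** *Every hint has a regular refinement with the same $Z$.*

*Proof.* Choose a positive $\eta=o(1)$ with $H(Y_z)\le\eta^2ML$ for all $z$. For a subspace $\mathcal E$, let $\mathcal E\mathbf W$ denote the file combinations with coefficient vectors in $\mathcal E$. Let $\mathcal E_z$ maximize
$$I(\mathcal E\mathbf W;Y_z)-\eta L\dim\mathcal E .$$
Comparison with the zero subspace gives $\dim\mathcal E_z\le\eta M$.

Suppose $\mathbf C$ has rank $r$ modulo $\mathcal E_z$. Comparison with the sum of $\mathcal E_z$ and the row space of $\mathbf C$ gives $I_{\mathbf W}(\mathbf{CW};Y_z\mid\mathcal E_z\mathbf W)\le\eta rL$. Thus
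$$(1-\eta)rL\le H_{\mathbf W}(\mathbf{CW}\mid Y_z,\mathcal E_z\mathbf W)\le rL .$$
Replace $Y_z$ by $(Y_z,\mathcal E_z\mathbf W)$, whose entropy is still $o(ML)$. ∎

The *cost* of a hint is $c=I(X;Z)/M$. We also use three functions of $(X,Z)$:
$$\phi_n=\frac{H_{\mathbf W}(A_n\mid Y_Z)}L,\qquad \rho=\frac{H_{\mathbf W}(\mathbf{CW}\mid Y_Z)}L,\qquad \iota=\frac{H_{\mathbf W}(A\mid\mathbf{CW},Y_Z)}L .$$
They measure what remains of answer $n$, of the desired result, and of the interference. Note that $\phi_n$ depends only on $(Q_n,Z)$.

These quantities satisfy three inequalities. First, correctness gives
$$\rho+\iota=H_{\mathbf W}(A\mid Y_Z)/L\le\sum_n\phi_n.\tag{2}$$

Second, every regular hint satisfies
$$c\ge P-\mathbb E\rho-o(1).\tag{3}$$
Indeed, at most $q^{P\dim\mathcal E_z+r(M+P)}$ matrices have rank $r$ modulo $\mathcal E_z$. Hence $H(\mathbf C\mid Z)\le(\mathbb E\rho+o(1))M$, and (3) follows from Lemma 2(1).

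Third, consider a regular refinement of a regular hint, and let $\Delta\phi_n,\Delta\rho,\Delta\iota\ge0$ be the resulting decreases. Then
$$\Delta\iota+\pi\Delta\rho\ \ge\ \begin{cases}\Delta\phi_n,&\pi=1,\\ \min\{\Delta\phi_n,\pi\}-o(1),&0<\pi<1.\end{cases}\tag{4}$$
The first case says that $I_{\mathbf W}(A;Y'\mid Y)\ge I_{\mathbf W}(A_n;Y'\mid Y)$. For the second, $\Delta\rho$ is within $o(1)$ of a nonnegative integer. If that integer is zero, the first case gives $\Delta\iota\ge\Delta\phi_n-o(1)$. Otherwise $\pi\Delta\rho\ge\pi-o(1)$.

Let $\mathcal H_0$ be the hint with constant $Z$ and $Y=B$, made regular by Lemma 3. Its cost is zero, so (3) gives $\mathbb E\rho=P-o(1)$ for this hint. By (2), $\sum_nd_n\ge P$. In particular $v>0$.

### C. The Main Inequality

With $\lambda$ and $v$ fixed, define for $\nu>0$
$$\psi(\nu)=\min\Big\{\max\{\xi+\zeta-v,\ \xi,\ \zeta\}\ :\ \xi,\zeta>0,\ \ \frac\lambda\xi+\frac\nu\zeta\le1\Big\}.$$
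The minimum exists because the sublevel sets are compact.

**Lemma 4.** $\ \sum_nv_n\ge P\,\psi(\mu)$.

*Proof.* Fix $0<\varepsilon<\mu/\lambda$ and $\delta>0$, and put
$$\mu'=\mu-\lambda\varepsilon,\qquad\sigma_j=j\varepsilon,\qquad\zeta_j=\mu+\lambda\sigma_j,\qquad\pi_j=\min\{1,v/\zeta_j\}.$$
Let $J\ge0$ be the least index with $\zeta_J\ge\psi(\mu')$. Write $F\lesssim F'$ if $\limsup_M(F-F')\le O(\delta)$, where the implied constant may depend on $\varepsilon$ but not on $\delta$.

*Step 1: a chain of hints.* The *$j$-profit* of a refinement is
$$\sigma_j\,\mathbb E[\Delta\iota+\pi_j\Delta\rho]-(\text{increase in cost}).$$
It is bounded above by (2), it adds along successive refinements, and it is zero for the trivial refinement.

For $j=1,\ldots,J$, consider all regular refinements of $\mathcal H_{j-1}$, defined on any subsequence of $M$ along which their $j$-profit converges. Choose $\mathcal H_j$ so that its limiting profit is nonnegative and within $\delta$ of the supremum. Restrict to its subsequence. By additivity,
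$$\text{every regular refinement of }\mathcal H_j\text{ has }j\text{-profit at most }\delta+o(1).\tag{5}$$

Finally, obtain $\mathcal H_{J+1}$ from $\mathcal H_J$ by adjoining $X$ to $Z$, adjoining $A$ to $Y$, and applying Lemma 3. We write $Z_j,c_j,\phi_n^j,\rho^j,\iota^j$ for the quantities of $\mathcal H_j$. The last three vanish at $j=J+1$.

*Step 2: the remaining answers are small.* We claim that if $1\le j\le J$ and $\pi_j<1$, then
$$\mathbb E(\phi_n^j-\pi_j)^+\lesssim0.\tag{6}$$
This is immediate if $d_n\le\pi_j$, so assume $d_n>\pi_j$. Let $\theta$ be the probability of the event $\phi_n^j>\pi_j$. Refine $\mathcal H_j$ by announcing whether this event occurs. When it does, adjoin $Q_n$ to $Z$ and $A_n$ to $Y$. Then apply Lemma 3.

The cost rises by at most $\theta u_n+o(1)$. On the event we have $\Delta\phi_n>\pi_j$, so (4) and (5) give
$$\theta(\sigma_j\pi_j-u_n)\lesssim0 .$$
Since $\lambda u_n+\mu d_n\le v=(\mu+\lambda\sigma_j)\pi_j$, we also have
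$$\mu(d_n-\pi_j)\le\lambda(\sigma_j\pi_j-u_n).$$
Thus $\theta(d_n-\pi_j)\lesssim0$, which implies (6).

*Step 3: each decrease is charged to a query.* We claim that for $1\le j\le J$,
$$\sigma_j\,\mathbb E[\phi_n^j-\phi_n^{j+1}]\lesssim I(Q_n;Z_{j+1}\mid Z_j)/M.\tag{7}$$
Draw $Z'$ from the conditional law of $Z_{j+1}$ given $(Q_n,Z_j)$, using fresh randomness. Attach to each of its values the same function of $\mathbf W$ as in $\mathcal H_{j+1}$. This is a regular refinement of $\mathcal H_j$.

The triple $(Q_n,Z_j,Z')$ has the same law as $(Q_n,Z_j,Z_{j+1})$. So the mean decrease of $\phi_n$ is $\mathbb E[\phi_n^j-\phi_n^{j+1}]$, and the cost rises by
$$I(X;Z'\mid Z_j)/M=I(Q_n;Z'\mid Z_j)/M=I(Q_n;Z_{j+1}\mid Z_j)/M .$$
We have $\min\{\Delta\phi_n,\pi_j\}\ge\Delta\phi_n-(\phi_n^j-\pi_j)^+$. Hence (4), together with (6) when $\pi_j<1$, gives $\mathbb E\Delta\phi_n\lesssim\mathbb E[\Delta\iota+\pi_j\Delta\rho]$. Now (5) yields (7).

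*Step 4: summation over servers.* By the chain rule, the right sides of (7) sum over $j$ to at most $u_n+o(1)$. Also $\phi_n^0\le d_n+o(1)$. Therefore
$$v_n\gtrsim\sum_{j=0}^J\zeta_j\,\mathbb E[\phi_n^j-\phi_n^{j+1}]=\mu\,\mathbb E\phi_n^0+\lambda\varepsilon\sum_{j=1}^J\mathbb E\phi_n^j .$$
Put $r_j=\mathbb E[\rho^{j-1}-\rho^j]\ge0$ and $s_j=\mathbb E[\iota^{j-1}-\iota^j]\ge0$. Sum the last display over $n$, apply (2) to its right side, and sum by parts again. This gives
$$\sum_nv_n\gtrsim\sum_{j=1}^{J+1}\zeta_{j-1}(r_j+s_j).\tag{8}$$

*Step 5: a lower bound on the interference.* For $1\le j\le J$, the hint $\mathcal H_j$ has nonnegative limiting profit, so
$$c_j-c_{j-1}\lesssim\sigma_j(s_j+\pi_jr_j).$$
By (3), $c_j\gtrsim r_1+\cdots+r_j$, and $c_0=0$. The numbers
$$\xi_j=\zeta_{j-1}/\sigma_j=\lambda+\mu'/\sigma_j$$
are positive and decreasing. Summation by parts therefore gives
$$\sum_{j=1}^J\xi_jr_j\lesssim\sum_{j=1}^J\xi_j(c_j-c_{j-1})\lesssim\sum_{j=1}^J\zeta_{j-1}(s_j+\pi_jr_j).$$
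Substituting in (8), we obtain
$$\sum_nv_n\gtrsim\sum_{j=1}^J\big[\xi_j+(1-\pi_j)\zeta_{j-1}\big]r_j+\zeta_Jr_{J+1}.\tag{9}$$

*Step 6: conclusion.* Every coefficient in (9) is at least $\psi(\mu')$. For the last one, this is the definition of $J$. For $j\le J$, we have $\pi_j\zeta_{j-1}\le\min\{\zeta_{j-1},v\}$, so the coefficient is at least
$$\max\{\xi_j,\ \xi_j+\zeta_{j-1}-v\}.$$
Since $\lambda/\xi_j+\mu'/\zeta_{j-1}=1$ and $\zeta_{j-1}<\psi(\mu')$, the definition of $\psi$ forces this maximum to be at least $\psi(\mu')$.

The $r_j$ sum to $\mathbb E\rho^0=P-o(1)$. Letting $\delta\to0$ gives $\sum_nv_n\ge P\psi(\mu')$. Multiplying a minimizer for $\mu'$ by $\kappa=\mu/\mu'$ makes it feasible for $\mu$, so $\psi(\mu)\le\kappa\psi(\mu')+(\kappa-1)v$. Letting $\varepsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 1

Let $(\xi,\zeta)$ attain $\psi(\mu)$, and define the real numbers
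$$a=\frac{P\xi}v,\qquad b=\frac{P\zeta}v,\qquad k=\frac{P\psi(\mu)}v=\max\{a+b-P,\ a,\ b\}.$$
Lemma 4 gives $kv\le\sum_nv_n\le Kv$, so $k\le K$. Feasibility of $(\xi,\zeta)$ gives $v\ge P(\lambda/a+\mu/b)$. By (1),
$$\frac\lambda x+\frac\mu y\ge\frac{(k+t)v}{NP}\ge\frac\lambda{x_0}+\frac\mu{y_0},\qquad\text{where }(x_0,y_0)=\frac{N}{k+t}(a,b).\tag{10}$$

We check that $(x_0,y_0)\in\mathcal R$. Both coordinates are at most $Nk/(k+t)\le K$. If $P\le t$, then
$$x_0+y_0\le N\,\frac{k+P}{k+t}\le K+P .$$
If $P\ge t$, then
$$Pa+tb=(P-t)a+t(a+b)\le(P-t)k+t(k+P)=P(k+t).$$
This gives $Px_0+ty_0\le NP$, and the other inequality follows by symmetry.

The set $\{(1/x',1/y'):(x',y')\in\mathcal R\}$ is closed, convex and closed under increasing either coordinate. It is therefore the intersection of its supporting half-planes with positive normals. Since (10) holds for all $\lambda,\mu>0$, the point $(1/x,1/y)$ lies in this set. Hence $(x,y)\in\mathcal R$. ∎

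### E. Proof of Proposition 1

Sections V-A and V-B do not assume $P\le K$. Apply them with $x=y=K$ and $\lambda=\mu=1$.

We already know that $\sum_nd_n\ge P$. The regularized hint with $Z=Q_{[0:K)}$ and $Y=(B,A)$ has $\rho=0$, so (3) gives $\sum_nu_n\ge P$. The left side of (1) is then at least $2P+2Pt/K$, which equals its right side. As $t\ge1$, equality forces
$$\sum_nu_n=\sum_nd_n=P,\qquad u_n+d_n=2P/K\ \text{ for every }n.$$

Now regularize the hint with $Z=Q_n$ and $Y=(B,A_n)$. By (2), it has $\rho\le P-d_n+o(1)$. Regularity improves this to $\rho\le\lfloor P-d_n\rfloor+o(1)$, so (3) gives $u_n\ge\lceil d_n\rceil$. Summing over $n$ shows that $u_n=d_n=\lceil d_n\rceil$ for every $n$. Thus $P/K$ is an integer. ∎
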